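# Existence and Failure of Switching Curves for Partially Observable Gaussian Autoregressive Arms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the subsidy problem that defines the Whittle index of a Gaussian autoregressive arm whose state is seen only when it is played. Kuhn, Mandjes and Nazarathy stated, under an assumption they conjectured to be true, that a switching curve separates the passive from the active beliefs. We prove that assumption, show that it does not suffice, and determine up to a logarithmic factor when the curve exists. Let $\varphi$ be the autocorrelation, $\sigma^2$ the noise variance, $\beta$ the discount factor and $\lambda$ the subsidy. If $\beta\varphi\le 4/5$, the curve exists for every subsidy. Otherwise the answer is governed by $\varepsilon=1-\beta\varphi$ and the drift $\delta=(1-\varphi)\lambda/\sigma$. For absolute constants $c,C>0$, the curve exists if $\delta\le c\,\varepsilon^{1/2}\log^{1/4}(1/\varepsilon)$ or $\delta\ge1$, and it does not exist if $C\varepsilon^{1/2}\log^{1/2}(1/\varepsilon)\le\delta\le1/C$. We also obtain monotonicity properties of the Whittle index that rest on no unverified assumption.

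**Keywords:** restless bandits, partial observability, threshold policies, Whittle index

## 1. INTRODUCTION

If an uncertain option is worth trying, is it still worth trying when its expected payoff is higher? Under partial observability this is not obvious, because playing an arm also resets the decision maker's information about it. We examine the question for Gaussian AR(1) arms that are observed only when played, a model used for channel selection in [1]. The belief about such an arm consists of a mean and a variance. A positive answer means that the optimal policy for the one-armed problem behind the Whittle index [11] is described by a *switching curve*, with one threshold on the mean for each variance.

The closest earlier work is that of Kuhn, Mandjes and Nazarathy [6]. Their Proposition 3.4 asserts that the curve exists if sufficiently large means are active and sufficiently small means are passive (their Assumption 1). They deduce that the Whittle index is monotone in the mean, and also in the variance if the curve is non-increasing (their Assumption 2). Neither assumption is proved there. Moreover, the proof of the proposition uses the claim that two increasing convex functions cross at most twice, which is false in general.

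Threshold results are available for related models. Two-state arms are treated in [8]. For finitely many states, Liu [7] shows that the active set is convex and proves indexability for $\beta\le1/2$. Convexity refers to mixtures of beliefs, and so does not order their translates. Krishna, Meshram and Kaza [5] derive threshold policies from Lipschitz bounds on the value function; in the present model the direct Lipschitz argument reaches $\beta\varphi\le1/2$. The general state space results of [2] require that activation restart the hidden state. Dance and Silander [3] prove threshold optimality for Gaussian arms whose costs depend on the variance alone, and list costs that depend on the mean as further work. On the negative side, Ross [10] showed that optimal inspection and replacement rules can have disconnected action regions.

Our main contribution is to locate the parameters for which a switching curve exists. It exists for all subsidies when $\beta\varphi\le4/5$, which covers the example $\beta=0.8$, $\varphi=0.9$ of [6]. For larger $\beta\varphi$ it can fail only in one window of positive subsidies, and as $\beta\varphi\to1$ it does fail there. We determine the upper end of this window up to a constant factor and the lower end up to the fourth root of a logarithm. We also prove Assumption 1 in general, and Assumption 2 when $\beta\varphi\le1/2$ or the subsidy is large. Indexability is not assumed.

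Section 2 sets up the problem. Section 3 contains the results on switching curves, and Section 4 applies them to the Whittle index. Section 5 concludes. All proofs are in the appendix.

## 2. MODEL AND FRAMEWORK

The state follows $Y_{t+1}=\varphi Y_t+\sigma Z_{t+1}$, where $\varphi\in(0,1)$, $\sigma>0$ and the $Z_t$ are independent standard normal variables. Playing the arm earns and reveals $Y_t$. Leaving it passive earns $\lambda\in\mathbb R$. Rewards are discounted by $\beta\in(0,1)$. The belief is normal with mean $\mu\in\mathbb R$ and variance
$$\nu\in\Psi_2:=\{\sigma^2w_t: t\ge1\},\qquad w_t:=\sum_{i=0}^{t-1}\varphi^{2i}.$$
The passive set $\mathcal P_\lambda$ consists of the beliefs at which not playing is optimal. A *switching curve* is a map $\zeta_\lambda:\Psi_2\to\mathbb R$ with $\mathcal P_\lambda=\{(\mu,\nu):\mu\le\zeta_\lambda(\nu)\}$.

We write $\phi$ and $\overline\Phi$ for the density and tail function of a standard normal variable $Z$, and $x^\pm=\max\{\pm x,0\}$. Put
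$$\alpha=\beta\varphi,\qquad \varepsilon=1-\alpha,\qquad L=\log\frac1\varepsilon,\qquad \delta=\frac{(1-\varphi)\lambda}{\sigma},\qquad \gamma=\frac{\alpha}{\varepsilon\sqrt{2\pi}}.$$
The process $X_t=(Y_t-\lambda)/\sigma$ satisfies
$$X_{t+1}=\varphi X_t-\delta+Z_{t+1}.$$
Let $P$ be its transition operator. After we subtract $\lambda$ from each reward and divide by $\sigma$, playing earns $r(X_t):=X_t$ and resting earns nothing. A belief becomes $b=(m,v)=((\mu-\lambda)/\sigma,\nu/\sigma^2)$, and a passive step maps it to
$$\Theta b=(\varphi m-\delta,\ \varphi^2v+1).$$
We write $\mathbb E_b$ for expectation with $X\sim\mathcal N(m,v)$, so that $\mathbb E_bPu=\mathbb E_{\Theta b}u$.

The only result we take from [6] is its Proposition 3.2: value iteration converges to the optimal value function, which solves the Bellman equation and determines the optimal actions. In our coordinates the equation is
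$$V(b)=\max\{\beta V(\Theta b),\,F(b)\},\tag{1}$$
where
$$F(b):=\mathbb E_bf,\qquad f:=r+G,\qquad G(x):=\beta V(\Theta(x,0)).$$
Thus $G(x)$ is the value of the future just after $x$ has been observed.

As in [8, 9], we describe decisions by the time until the next play. Define
$$g_n=\beta^nP^nf\quad(0\le n<\infty),\qquad g_\infty=0,\qquad S_n=f-g_n,\qquad h=S_1.$$
The function $S_n$ compares playing now with playing after $n$ steps. For finite $i$ and $0\le j\le\infty$,
$$S_{i+j}=S_i+\beta^iP^iS_j,\qquad S_i=\sum_{l=0}^{i-1}\beta^lP^lh.\tag{2}$$
For $m\in\mathbb R$ and real $v\ge1$, let
$$D(b)=\min_{1\le n\le\infty}\mathbb E_bS_n.\tag{3}$$

**LEMMA 2.1.**

*(a) We have $G=\max_{1\le n\le\infty}g_n$, so $S_n\ge r$ for $n\ge1$. The function $D$ is continuous, and a belief is passive exactly when $D\le0$.*

*(b) $G$ is convex, with slope in $[0,\alpha/\varepsilon]$. It is the increasing limit of $G_0=0$, $G_{k+1}=\sup_{1\le n<\infty}(\beta^nP^n(r+G_k))^+$. The function $F$ is strictly increasing in $m$ and in $v$.*

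*(c) $m\le D(m,v)\le m+\gamma\sqrt v$.*

*(d) $h(x)=x+\beta D(\Theta(x,0))^-$, and hence $r\le h\le r+\beta(Pr)^-$.*

We call $n\ge1$ an *optimal wait* at $x$ if $g_n(x)=G(x)$, or equivalently $S_n(x)=x$. Since $\Psi_2$ is bounded, part (c) proves Assumption 1 of [6] for all parameters.

## 3. SWITCHING CURVES

### 3.1 Main Result

**THEOREM 3.1.** *If $\beta\varphi\le4/5$, a switching curve exists for every $\lambda$. There are absolute constants $c,C>0$ such that, for all $\beta,\varphi$ with $\beta\varphi>4/5$:*

*(i) a switching curve exists if $\delta\le c\,\varepsilon^{1/2}L^{1/4}$;*

*(ii) a switching curve exists if $\delta\ge1$;*

*(iii) no switching curve exists if $C\varepsilon^{1/2}L^{1/2}\le\delta\le1/C$.*

The theorem combines Propositions 3.3–3.7 below. The interval in (iii) is non-empty when $\beta\varphi$ is close to one, so Assumption 1 does not imply the conclusion of [6, Prop. 3.4].

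That conclusion nevertheless holds on the natural scale of subsidies. Fix $K>0$ and let $\lambda\le K\sigma/\sqrt{1-\varphi^2}$, that is, at most $K$ stationary standard deviations. Then $\delta\le K\sqrt{1-\varphi}$. Since $\varepsilon\ge1-\varphi$ and $\varepsilon^{1/2}L^{1/4}$ increases on $(0,1/5]$, a switching curve exists for every $\beta$ once $\varphi$ is close enough to one.

### 3.2 Reversals

A belief $(m,v)$ with $v\in\{w_t:t\ge1\}$ is a *reversal* if $D(m,v)=0$ and $D(m',v)>0$ for all $m'<m$ near $m$. If $D(m_1,v)>0\ge D(m_2,v)$ with $m_1<m_2$, then the first zero in $(m_1,m_2]$ is a reversal. By Lemma 2.1, a switching curve therefore exists exactly when there is no reversal.

If $h(x)$ has the sign of $x$, then $\mathbb E_bh$ changes sign at most once as $m$ varies. This is the variation diminishing property of the normal kernel [4]. Here, however, $h$ need not have the sign of $x$, and (3) involves all waiting times. The next lemma handles both difficulties through the quantity
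$$\Gamma(b):=\mathbb E_b[Xh(X)]-\beta\,\frac{(m+\varphi v\delta)^+(\varphi m-\delta)^-}{\varphi^2v+1}.$$

**LEMMA 3.2.** *Let $b$ be a reversal and let $n$ attain the minimum in (3). Then $n<\infty$ and $\partial_m\mathbb E_bS_n\le0$. Moreover, for some $0\le j<n$, the belief $\Theta^jb$ has non-positive mean and $\Gamma(\Theta^jb)\le0$.*

A first consequence holds for all parameters.

**PROPOSITION 3.3.** *Every reversal satisfies $0<\mu\le\lambda$. In particular, a switching curve exists whenever $\lambda\le0$.*

When $\mu>0$, a passive step lowers the mean and at most doubles the variance. A comparison of normal tails then gives the following.

**PROPOSITION 3.4.** *If $\beta\varphi\le4/5$, there is no reversal.*

### 3.3 Small and Large Drift

For small positive drift, the negative contributions to $\Gamma$ are small. We show that they are outweighed along the passive path from any belief at which playing is optimal.

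**PROPOSITION 3.5.** *There is an absolute $c>0$ such that there is no reversal if $\varepsilon<1/5$ and $0<\delta\le c\,\varepsilon^{1/2}L^{1/4}$.*

For large drift the problem reduces to optimal stopping: an arm that has been rested need never be played again.

**PROPOSITION 3.6.** *If $\delta\ge1$, the passive set is $\{F\le0\}$ and is invariant under $\Theta$. The switching curve exists and is strictly decreasing. The sets $\mathcal P_\lambda$ increase with $\lambda$ on $[\sigma/(1-\varphi),\infty)$.*

### 3.4 Intermediate Drift

Informally, the obstruction is as follows. There is a level $x_0<0$ below which the arm is abandoned. Just above $x_0$ it pays to look again soon, because the drift makes a later look more expensive. A switching curve would force an equally early look after every higher observation. Well above $x_0$, however, that look is costly and almost never changes the next decision, so it is better skipped.

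**PROPOSITION 3.7.** *There is an absolute $C>0$ such that no switching curve exists if $\varepsilon<1/5$ and $C\sqrt{\varepsilon L}\le\delta\le1/C$.*

## 4. MONOTONICITY OF THE WHITTLE INDEX

Proposition 3.6 proves Assumption 2 of [6] for large subsidies. It holds for all subsidies when $\beta\varphi$ is moderate.

**PROPOSITION 4.1.** *If $\beta\varphi\le1/2$, then $\zeta_\lambda$ is non-increasing for every $\lambda$.*

Following [6], define $\omega(\mu,\nu)=\inf\{\lambda:(\mu,\nu)\in\mathcal P_\lambda\}$. This definition does not require indexability, and Lemma 2.1(c) gives $\mu\le\omega(\mu,\nu)\le\mu+\gamma\sqrt\nu$. We can now replace the assumptions of [6, Cor. 3.5] by explicit conditions.

**COROLLARY 4.2.** *The function $\omega(\cdot,\nu)$ is always non-decreasing on $(-\infty,0]$ and on $[\sigma/(1-\varphi),\infty)$. It is non-decreasing on $\mathbb R$ if $\beta\varphi\le4/5$. The function $\omega(\mu,\cdot)$ is non-decreasing if $\beta\varphi\le1/2$ or $\mu\ge\sigma/(1-\varphi)$.*

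## 5. CONCLUDING REMARKS

The existence of a switching curve is governed by the drift of the arm at the level of the subsidy. As $\beta\varphi\to1$, the curve fails for drifts between roughly $\sqrt{1-\beta\varphi}$ and a constant, and exists on either side of that range.

The description is not exact. We have not computed $c$ and $C$. Theorem 3.1 leaves a factor of order $L^{1/4}$ undecided at the lower end of the window, and the interval $1/C<\delta<1$ at the upper end. Monotonicity in the variance is proved only in the ranges stated in Section 4, and we have not treated average rewards.

## 6. REFERENCES

[1] K. Avrachenkov, L. Cottatellucci, and L. Maggi. Slow fading channel selection: A restless multi-armed bandit formulation. In *ISWCS*, pages 1083–1087, 2012.

[2] K. Avrachenkov, A. Piunovskiy, and Y. Zhang. Threshold structure of optimal policies in restart POMDPs. arXiv:2608.10936, 2026.

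[3] C. R. Dance and T. Silander. Optimal policies for observing time series and related restless bandit problems. *J. Mach. Learn. Res.*, 20, 2019.

[4] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[5] A. Krishna, R. Meshram, and K. R. Kaza. Optimal threshold type policies for partially observable restless bandits. arXiv:2609.13886, 2026.

[6] J. Kuhn, M. Mandjes, and Y. Nazarathy. Exploration vs exploitation with partially observable Gaussian autoregressive arms. In *VALUETOOLS*, 2014.

[7] K. Liu. Relaxed indexability and index policy for partially observable restless bandits. *Management Sci.*, 71:10106–10121, 2025.

[8] K. Liu and Q. Zhao. Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. *IEEE Trans. Inform. Theory*, 56:5547–5567, 2010.

[9] C. Reisinger and J. Tam. Markov decision processes with observation costs: framework and computation with a penalty scheme. arXiv:2201.07908, 2022.

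[10] S. M. Ross. Quality control under Markovian deterioration. *Management Sci.*, 17:587–596, 1971.

[11] P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Appl. Prob.*, 25A:287–298, 1988.

## APPENDIX

**Proof of Lemma 2.1.** Value iteration preserves convexity in $m$ and slopes in $[0,1/\varepsilon]$, because $1+\alpha/\varepsilon=1/\varepsilon$. Hence $G$ is convex with slope in $[0,\alpha/\varepsilon]$.

The beliefs $\Theta^nb$ stay bounded, so $\beta^nV(\Theta^nb)\to0$, and $\beta^nF(\Theta^nb)\to0$ locally uniformly in $b$. Iterating (1) gives $\beta V(\Theta b)=\max_{1\le n\le\infty}\mathbb E_bg_n$. This proves (a).

By induction, $G_k\le G_{k+1}\le G$. Following optimal waits for $k$ plays, the last of which occurs at a time at least $k$, gives $G-G_k\le\sum_{t\ge k}\beta^tP^tG\to0$. The slope of $f$ is at least one. Since $G\ge\beta(Pr)^+$, the convex function $f$ is not affine. Thus $F$ is strictly increasing in both arguments, which completes (b).

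The lower bound in (c) follows from $S_n\ge r$. Each $g_n$ is convex, so Jensen's inequality gives $\max_{n\ge1}\mathbb E_bg_n\ge G(m)$. Therefore
$$D(b)-m\le\mathbb E_bG-G(m)\le\frac{\alpha}{\varepsilon}\,\mathbb E_b(X-m)^+=\gamma\sqrt v.$$

Finally, $h=r+G-g_1$ and $g_n-g_1=-\beta PS_{n-1}$. Maximizing over $n\ge1$ gives the identity in (d), and (c) gives the bounds. □

For $x<0$, part (d) yields $h(x)\le\max\{x,\varepsilon x+\beta\delta\}\le\varepsilon x+\delta^+$. Consequently, for all $x$,
$$xh(x)\ge(x^+)^2+\varepsilon(x^-)^2-\delta^+x^-.\tag{4}$$

**Proof of Lemma 3.2.** The smooth function $m'\mapsto\mathbb E_{(m',v)}S_n$ vanishes at $m$ and is positive just to its left. Its derivative at $m$ is thus non-positive. Since $S_\infty=f$ has slope at least one, $n<\infty$.

For $0\le j\le n$, put $b_j=(m_j,v_j)=\Theta^jb$ and
$$d_j=\mathbb E_{b_j}S_{n-j},\qquad q_j=\mathbb E_{b_j}[XS_{n-j}(X)].$$
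Then $d_0=d_n=q_n=0$ and $q_0=v\,\partial_m\mathbb E_bS_n\le0$. By (2) and $D(b)=0$, we have $\beta^jd_j=-\mathbb E_bS_j\le0$. Also $d_j\ge m_j$ for $j<n$. Thus $m_j\le0$ for $j<n$, and $-m_j^-\le d_j\le0$ for $j\le n$.

If $X$ has law $b_j$ and $X'=\varphi X-\delta+Z$ with $Z$ independent of $X$, then
$$\mathbb E[X\mid X']=\frac{\varphi v_j}{v_{j+1}}X'+\frac{m_j+\varphi v_j\delta}{v_{j+1}}.$$
Using $S_{n-j}=h+\beta PS_{n-j-1}$, we obtain
$$q_j=\mathbb E_{b_j}[Xh(X)]+\beta\frac{m_j+\varphi v_j\delta}{v_{j+1}}d_{j+1}+\frac{\alpha v_j}{v_{j+1}}q_{j+1}\ \ge\ \Gamma(b_j)+\frac{\alpha v_j}{v_{j+1}}q_{j+1}.$$
If $\Gamma(b_j)>0$ for all $j<n$, backward induction gives $q_0>0$, a contradiction. □

**Proof of Proposition 3.3.** Lemma 2.1(c) gives $\mu\le\lambda$ at a reversal. If $\delta\le0$, then (4) shows that $\Gamma>0$ at every belief with $m\le0$. By Lemma 3.2 there is no reversal.

Now let $\delta>0$. The condition $\mu\le0$ means $m\le-\delta/(1-\varphi)$ and is preserved by $\Theta$. Under it, $m+\varphi v\delta\le0$, since $v\le1/(1-\varphi^2)$. Also, since $\varepsilon\ge1-\varphi$,
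$$\varepsilon\,\mathbb E_b[(X^-)^2]\ge\varepsilon|m|\,\mathbb E_bX^-\ge\delta\,\mathbb E_bX^-.$$
By (4), $\Gamma>0$ on $\{\mu\le0\}$. Lemma 3.2 excludes a reversal there. □

**Proof of Proposition 3.4.** Let $H(b)=\mathbb E_bh$. By (2), for finite $n$,
$$\partial_m\mathbb E_bS_n=\sum_{j=0}^{n-1}\alpha^j(\partial_mH)(\Theta^jb).$$
The set $\{\mu>0\}$ is invariant under $\Theta$. By Lemma 3.2 and Proposition 3.3, it suffices to prove $\partial_mH>0$ on this set.

The right derivative of $f$ has the form $f'(x)=c_0+M((-\infty,x])$, where $c_0\ge1$ and $M$ is a positive measure of mass at most $\alpha/\varepsilon\le4$. Hence
$$\partial_mH(b)=\mathbb E_bf'-\alpha\,\mathbb E_{\Theta b}f'=\varepsilon c_0-\int\big[\alpha\,\mathbb P_{\Theta b}(X\ge y)-\mathbb P_b(X\ge y)\big]M(dy).$$
The mean of $\Theta b$ is below $m$, and its variance lies in $[v,2v]$. Put $z=(y-m)/\sqrt v$. For $z\le0$ the integrand is non-positive. For $z>0$ it is at most $\frac45\overline\Phi(z/\sqrt2)-\overline\Phi(z)$. This expression is largest at $z^2=4\log(5\sqrt2/4)$, where it equals $0.0487\ldots<1/20$. Thus $\partial_mH>1/5-4/20=0$. □

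**Proof of Proposition 3.5.** Suppose no such $c$ exists. Then there is a sequence of problems, each with a reversal, for which $\varepsilon<1/5$, $\delta>0$ and $\delta^2=o(\varepsilon\sqrt L)$. In particular $\delta\to0$. All statements below hold far enough along a subsequence. The letters $\kappa,K$ denote positive absolute constants that may change from line to line.

We use that, for $v_1<v_2$, the ratio of the $\mathcal N(m_1,v_1)$ density to the $\mathcal N(m_2,v_2)$ density is at most
$$\sqrt{v_2/v_1}\,\exp\frac{(m_1-m_2)^2}{2(v_2-v_1)}.\tag{5}$$

Write the reversal as $\Theta^t(x,0)$ with $t\ge1$. Since $D$ vanishes there, $g_t(x)\ge g_i(x)$ for all $i>t$. Hence some optimal wait $n_0$ at $x$ satisfies $n_0\le t$. Lemma 3.2 and Proposition 3.3 give $s\ge t$ such that $(m,v):=\Theta^s(x,0)$ satisfies
$$-\delta/(1-\varphi)<m\le0,\qquad\Gamma(m,v)\le0.$$
Let $X\sim\mathcal N(m,v)$ and $k=h^-$, so that $0\le k\le r^-$. Put
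$$\rho=\sqrt{m^2+v},\qquad a=\frac{|m|}{\sqrt v},\qquad A=\mathbb E[(X^+)^2]+\mathbb E[X^-k(X)].$$
The term subtracted in $\Gamma$ is at most $\delta|m|+\delta^2/\varphi\le2\delta\rho$. Since $h\le\delta$ on $(-\infty,0)$, we have $\mathbb E[Xh(X)]\ge A-\delta\rho$. By (4), also $\mathbb E[Xh(X)]\ge\varepsilon\rho^2-\delta\rho$. Therefore
$$A\le3\delta\rho,\qquad\varepsilon\rho\le3\delta.\tag{6}$$
We will show that $a\to\infty$, $\delta\sqrt v\to0$ and $A\ge\kappa a^2$. These contradict $A\le3\delta\sqrt v\sqrt{1+a^2}$.

*Step 1: Scales.* Let $\theta=\delta\rho$ and $\psi(a)=\mathbb E[((Z-a)^+)^2]$. By (6), $v\psi(a)\le3\theta$ and $\theta\le3\delta^2/\varepsilon=o(\sqrt L)$. If $\theta\to0$, then $a\to\infty$ and $\delta\sqrt v\le\theta\to0$. Otherwise we may assume that $\theta$ is bounded away from zero. Then $L\to\infty$ and
$$\frac{\psi(a)}{1+a^2}\le\frac{3\delta^2}{\theta}=O(e^{-L}\sqrt L).$$
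Since $\log\psi(a)\sim-a^2/2$, this gives $a^2\ge L$. Again $a\to\infty$ and $\delta\sqrt v\le\theta/a\to0$.

By (6), $\varepsilon v\le3\delta\sqrt v\to0$. Hence $\beta,\varphi\to1$ and $\varphi^{2s}=1-(1-\varphi^2)v\to1$. Let $m_i=P^ir(x)$. For $i<s$,
$$m_i-m_{i+1}=\varphi^{i-s}\big(\delta+(1-\varphi)m\big)\in(0,2\delta].$$
It follows that, for $0\le i\le s$,
$$0\le m_i-m\le2\delta(s-i),\qquad \frac i2\le w_i\le i,\qquad v-w_i\ge\frac{s-i}2.\tag{7}$$
In particular $x-m=o(\sqrt v)$, so $x/m\to1$ and $x\to-\infty$. By (6), also $\varepsilon|x|\to0$.

*Step 2: The case $k(x)\le|x|/2$.* Let $p_i$ be the density of $\mathcal N(m_i,w_i)$, and put $Q=\sum_{i=1}^{s-1}p_i/p_s$. From $S_{n_0}(x)=x$ and (2),
$$\frac{|x|}2\le\sum_{i=1}^{s-1}P^ik(x)=\mathbb E[k(X)Q(X)].\tag{8}$$
By (5) and (7), $p_i/p_s\le\sqrt{2s/i}\,e^{4\delta^2s}$. Hence $Q\le Kv$ everywhere.

For $z=(y-m)/\sqrt v\ge1$, (7) gives
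$$\frac{(y-m_i)^2}{w_i}-z^2\ge\frac{(s-i)(z^2/2-4z\delta\sqrt v)}{w_i}\ge\frac{(s-i)z^2}{4s}.$$
Thus $p_i(y)/p_s(y)\le\sqrt{2s/i}\,e^{-(s-i)z^2/(8s)}$. Summing separately over $i<s/2$ and $i\ge s/2$ gives $Q(y)\le Kv/z^2$. In particular $Q\le Kv/a^2$ on $(m/2,\infty)$.

Next let $\ell=v/|m|$. For $y\in(-\ell,0)$ we have $p_s(y)/p_s(y+2\ell)\le e^{2+2/a^2}\le e^4$. Therefore
$$\mathbb Ek(X)\le\frac{\mathbb E[X^-k(X)]}{\ell}+e^4\ell\,\mathbb P(\ell<X<2\ell)\le\frac{e^4A}{\ell}.$$
Splitting (8) at $m/2$ now gives
$$\frac{|x|}2\le Kv\,\frac{2A}{|m|}+\frac{Kv}{a^2}\,\frac{e^4A|m|}{v}\le\frac{KAv}{|m|}.$$
Hence $A\ge\kappa a^2$.

*Step 3: The case $k(x)>|x|/2$.* Lemma 2.1(d) gives $\beta D(\Theta(x,0))>-|x|/2$. For every $1\le n\le\infty$, therefore,
$$P(S_n-r)(x)\ge\varphi|x|-\frac{|x|}{2\beta}\ge\frac{|x|}3.$$
Let $|y-x|\le1$. The means of $\Theta(x,0)$ and $\Theta^2(y,0)$ differ by at most 2, and their variances are $1$ and $1+\varphi^2$. Since $S_n-r\ge0$, (5) yields $P^2(S_n-r)(y)\ge\kappa|x|$ for every $n\ge1$.

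Take an optimal wait $n$ at $y$. If $n\le2$, then $k(y)+Pk(y)\ge|y|$. If $n>2$, then
$$y=S_2(y)+\beta^2P^2S_{n-2}(y)\ge-k(y)-Pk(y)+y-2\delta+\kappa|x|.$$
In both cases $k+Pk\ge\kappa|x|$ on $[x-1,x+1]$.

Integrate this inequality over $[x-1,x+1]$. The weight that the integral of $Pk$ gives to $k(u)$ is at most 1, and at most $2\phi(|u-x|-2)$ when $|u-x|\ge2$. Since $k(u)\le|x|+|u-x|$, there is an absolute $B$ with $\int_{x-B}^{x+B}k\ge\kappa|x|$. On this interval $p_s\ge\kappa/\sqrt v$. Hence $A\ge\kappa m^2/\sqrt v\ge\kappa a^2$. □

**Proof of Proposition 3.6.** We show by induction that the iterates of Lemma 2.1(b) satisfy
$$G_k(x)\le(x^+)^2/2,\qquad PG_k\le\varphi G_k+0.9.\tag{9}$$
This is clear for $k=0$. Assume (9), and put $f_k=r+G_k$ and $g=\beta Pf_k$. Since $\delta\ge1$, we have $Pf_k\le\varphi f_k$. Hence $Pg\le\varphi g$ and $\beta^nP^nf_k\le\alpha^{n-1}g$, so $G_{k+1}=g^+$.

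The function $u\mapsto u+\frac12\mathbb E[((u+Z)^+)^2]$ is increasing and at most $(u+1)^2/2$. As $\varphi x-\delta\le x^+-1$, it follows that $Pf_k(x)\le(x^+)^2/2$. This gives the first bound for $G_{k+1}$.

For the second, let $u=P^2r(x)$. If $u\ge0$, then $g\ge\beta Pr$ gives
$$P(g^+)(x)=Pg(x)+P(g^-)(x)\le\varphi g^+(x)+\mathbb E(u+\varphi Z)^-\le\varphi g^+(x)+0.4.$$
If $u<0$, then
$$P(g^+)(x)\le\mathbb E(u+\varphi Z)^++P^2G_k(x)\le0.4+\frac{1+\varphi^2}4\le0.9.$$
This proves (9).

Letting $k\to\infty$ gives $F(\Theta b)\le\varphi F(b)$. If $F(b)>0$, then $D(b)\ge\varepsilon F(b)>0$. If $F(b)\le0$, then $D(b)\le F(b)\le0$. The passive set is thus the $\Theta$-invariant set $\{F\le0\}$, and Lemma 2.1(b),(c) give a strictly decreasing curve.

Finally, $\sigma F$ is the supremum of the expected discounted sum of $Y_t-\lambda$ over the times of play, taken over policies that play at once. It decreases in $\lambda$, so the passive sets are nested. □

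**Proof of Proposition 3.7.** Suppose no such $C$ exists. Then there is a sequence of problems, each with a switching curve, for which $\varepsilon<1/5$, $0<\delta\to0$ and $\varepsilon L/\delta^2\to0$. We again argue far enough along the sequence. Put
$$\Lambda=\log(1/\delta)\le L,\qquad U=\Lambda/\delta,\qquad N=\Lambda/\delta^2.$$
Then $\varepsilon N\to0$, $\varepsilon U=o(\delta)$ and $\sqrt N=o(U)$. With $s_t=\sum_{i=0}^{t-1}\varphi^i\ge w_t$, the mean of $X_t$ given $X_0=x$ is
$$m_t(x)=x-\big(\delta+(1-\varphi)x\big)s_t.$$
For $x\ge-4U$ this is at most $x-\frac34\delta s_t$. Uniformly for $1\le t=O(N)$ and $x=O(U)$, we have
$$\beta^t,\varphi^t\to1,\qquad s_t\sim w_t\sim t,\qquad m_t(x)=x-\delta t+o(U).$$

*Step 1: An upper bound.* Let $\overline G(x)=(\delta^{-4}e^{\delta x}-1)^+$, which vanishes exactly for $x\le-4U$. For $x\ge-4U$ and finite $t\ge1$,
$$P^t(r+\overline G)(x)\le x-\tfrac34\delta s_t+\delta^{-4}e^{\delta x-\delta^2s_t/4}.\tag{10}$$
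For small $\delta$ we have $e^{-\delta^2/4}\le1-\delta^2/5$ and $x+1\le e^{\delta x}/(5\delta^2)$. So the right side of (10) is at most $\overline G(x)$. For $x<-4U$, monotonicity gives $P^t(r+\overline G)(x)\le0$. By Lemma 2.1(b), $G\le\overline G$.

If $20N\le t<\infty$, then $s_t\ge16N$, and (10) gives
$$g_t(x)<0\qquad\text{for }-4U\le x\le0.\tag{11}$$

*Step 2: The abandonment level.* Playing in each of the next $\lfloor\delta^{-2}\rfloor$ slots shows that $G(4/\delta)\ge(3-o(1))\delta^{-3}$. From $X_0=-U/2$, with $t=\lceil N/2\rceil$, the normal tail estimate gives
$$\mathbb P(X_t\ge4/\delta)=e^{-(1+o(1))U^2/N}=\delta^{1+o(1)}.$$
Thus $P^tf(-U/2)\ge-2U+\delta^{-2+o(1)}>0$. It follows that
$$x_0:=\max\{x:G(x)=0\}\in[-4U,-U/2).$$

*Step 3: A consequence of the switching curve.* By (11), all optimal waits on $(x_0,0]$ are less than $20N$. In each problem we can therefore choose an integer $n<20N$ that is the largest optimal wait at a sequence of points decreasing to $x_0$. By continuity, $g_n(x_0)=0$. At each of these points,
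$$\beta^nD(\Theta^n(x,0))=g_n(x)-\max_{n<t\le\infty}g_t(x)>0.$$
The switching curve extends this inequality to every $x>x_0$. Hence
$$\text{every optimal wait at every }x>x_0\text{ is at most }n.\tag{12}$$

*Step 4: $n=o(N)$.* Otherwise, along a subsequence, $i=\lfloor n/2\rfloor$ and $j=n-i$ are at least $\eta N$ for a fixed $\eta>0$. We have
$$\beta^iP^iS_j(x_0)=g_i(x_0)-g_n(x_0)\le0.\tag{13}$$
From $X_0=x_0$, the variable $X_i$ lies in $I=[x_0-11U,\ x_0-\eta U/2]$ with probability tending to one.

Let $y\in I$. Since $m_j(x_0)\le x_0$, the ratio of the $j$-step densities from $y$ and from $x_0$ is, on $[x_0,\infty)$, at most
$$\exp\Big(-\frac{\varphi^{2j}(x_0-y)^2}{2w_j}\Big)=o(1).$$
The function $G$ vanishes below $x_0$, and $g_j(x_0)\le0$ gives $P^jG(x_0)\le-m_j(x_0)=O(U)$. Therefore $P^jG(y)=o(U)$, and uniformly on $I$,
$$S_j(y)=y-\beta^jm_j(y)-\beta^jP^jG(y)=\delta j+o(U).$$
Outside $I$ we use $S_j\ge r$. By the Cauchy–Schwarz inequality, that region contributes at least $-o(U)$ to $P^iS_j(x_0)$. Hence $P^iS_j(x_0)\ge\eta U-o(U)$, contradicting (13).

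*Step 5: Skipping a play.* Lemma 2.1(d) implies $G\le\beta P(r^++G)$. Consequently,
$$W_t:=\beta^tP^tG+\sum_{l=1}^t\beta^lP^l(r^+)$$
is non-decreasing in $t$, with $W_0=G$.

Let $x=-U/4$, and let $i\le n$ be an optimal wait at $x$. By (12), each $y\in[-U/3,-U/5]$ has an optimal wait $j\le n\le2n-i$. Thus
$$G(y)=\beta^jm_j(y)+\beta^jP^jG(y)\le W_{2n-i}(y)-U/6.$$
Elsewhere $G\le W_{2n-i}$. By Step 4, $X_i$ started from $x$ lies in this interval with probability tending to one. Hence
$$\beta^iP^iG(x)\le W_{2n}(x)-U/7.$$
For $l\le2n$ we have $m_l(x)\le-U/4$, so
$$\sum_{l=1}^{2n}P^l(r^+)(x)\le(2n)^{3/2}e^{-U^2/(64n)}=(2n)^{3/2}\delta^{N/(64n)}=o(1).$$
Also $\beta^im_i(x)-\beta^{2n}m_{2n}(x)=o(U)$. Together these give
$$g_i(x)\le g_{2n}(x)-U/7+o(U),$$
which contradicts the optimality of $i$. □

**Proof of Proposition 4.1.** Suppose $D(m,v')>0\ge D(m,v'')$ with $1\le v'<v''<v_\infty:=1/(1-\varphi^2)$. Let $v$ be the first zero of $D(m,\cdot)$ after $v'$, and let $n$ attain (3) at $b=(m,v)$. Then $\partial_v\mathbb E_bS_n\le0$. Since $f$ is convex and not affine, $\partial_vF>0$, so $n<\infty$. With $b_j=(m_j,v_j)=\Theta^jb$ and $H(b)=\mathbb E_bh$,
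$$\partial_v\mathbb E_bS_n=\sum_{j=0}^{n-1}(\beta\varphi^2)^j(\partial_vH)(b_j).$$
We reach a contradiction by showing that every term is positive.

Since $n$ attains the minimum, (2) gives $D(b_n)\ge0$. By Lemma 2.1(c), $m_j+\gamma\sqrt{v_j}\ge0$ for $j=0$ and $j=n$. As a function of $u=\varphi^j$, the mean $m_j$ is affine and $\sqrt{v_j}=\sqrt{v_\infty-u^2(v_\infty-v)}$ is concave. So the inequality holds for all $0\le j\le n$.

Fix $j<n$ and write $X=m_j+\sqrt{v_j}Z$. Then $Pr(X)=\varphi\sqrt{v_j}(Z-a)$, where
$$a=-\frac{m_{j+1}}{\varphi\sqrt{v_j}}\le\gamma\sqrt{1+\varphi^{-2}}=\frac{\sqrt{\alpha^2+\beta^2}}{\varepsilon\sqrt{2\pi}}\le\sqrt{\frac5{2\pi}}<1.$$
By Lemma 2.1(c),(d), $h-r=\beta((Pr)^--J)$ with $0\le J\le\min\{\gamma,(Pr)^-\}$. Moreover,
$$2v_j(\partial_vH)(b_j)=\mathbb E[(h-r)(X)(Z^2-1)].$$
If $a\le-1$, the integrand is non-negative, and positive for very negative $Z$. If $|a|<1$, the expectation is at least
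$$\beta\big(\varphi\sqrt{v_j}\,\phi(a)-\gamma\,\phi(1)\big).$$
This is positive because $\gamma\le2\varphi/\sqrt{2\pi}<\varphi$. □

**Proof of Corollary 4.2.** Let $\mu_1<\mu_2$ and $(\mu_2,\nu)\in\mathcal P_\lambda$, so that $\lambda\ge\mu_2$. If $(\mu_1,\nu)\notin\mathcal P_\lambda$, there is a reversal with mean in $(\mu_1,\mu_2]$. This is excluded by Proposition 3.3 if $\mu_2\le0$, by Proposition 3.6 if $\mu_2\ge\sigma/(1-\varphi)$, and by Proposition 3.4 if $\beta\varphi\le4/5$. Taking the infimum over $\lambda$ gives $\omega(\mu_1,\nu)\le\omega(\mu_2,\nu)$ in these cases.

Likewise, let $\nu_1<\nu_2$ and $(\mu,\nu_2)\in\mathcal P_\lambda$. Then $(\mu,\nu_1)\in\mathcal P_\lambda$, by Proposition 4.1 if $\beta\varphi\le1/2$ and by Proposition 3.6 if $\mu\ge\sigma/(1-\varphi)$. Hence $\omega(\mu,\nu_1)\le\omega(\mu,\nu_2)$. □
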